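\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mathpazo}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgd}{\mathrm{SGD}}

\title{Optimal Rates for Smooth DP-SCO with and without\\ Convexity for Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
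\maketitle

\begin{abstract}
Some algorithms for differentially private stochastic convex optimization (DP-SCO) need convexity in their privacy proof. Others are private on every loss and need convexity only to be accurate. For smooth losses, both kinds reach the optimal rate in a single epoch. We ask whether convexity for privacy can always be given up. We show that it cannot when only part of the model is published, and we determine its price.

Suppose that $k$ of the $p$ coordinates are released under $\mu$-Gaussian DP, and that privacy must hold on all smooth losses with curvature at least $-\kappa$. With $n$ examples and $Q$ gradient queries, the optimal excess risk \emph{on convex losses} is
\[
\frac1{\sqrt n}+\frac{\sqrt k}{\mu n}+\min\left\{\kappa,\ \frac{\sqrt p}{\mu n},\ \frac{k^{1/4}}{\sqrt{\mu n}}\right\}
\]
up to $\mathrm{polylog}(npQ)$ factors, and a single epoch attains it. Giving up convexity for privacy can thus raise the risk from $n^{-1/2}$ to $n^{-1/4}$, and recovering any polynomial factor takes $\exp(n^{\Omega(1)})$ queries. We also determine the rate under $(\epsilon,\delta)$-DP, where the last entry of the minimum becomes $1/\sqrt{\epsilon n}$. A gap remains even when the only output is the optimal risk itself.
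\end{abstract}

\section{Introduction}\label{sec:intro}

Privacy proofs in DP-SCO come in two kinds. One uses convexity to show that an optimizer is stable, and adds noise to its output~\cite{FKT20,ZTOH22}. The other clips and noises everything the optimizer sees, so it survives when the loss is not convex. Choquette-Choo, Ganesh and Thakurta~\cite{CGT24} call the first assumption \emph{convexity for privacy}, and list it next to gradient complexity and the number of epochs as a cost of an algorithm. Their algorithm avoids it, as does the earlier one of~\cite{ZTC22}, and is still optimal up to logarithmic factors. This leaves a basic question: \emph{is there a convex learning task for which convexity for privacy is needed?}

The two kinds of proof protect different things. The second pays for the dimension of the whole model, whatever is eventually published. Often much less than the model is published: a study may report the coefficients of interest and discard those of many control variables, or it may report only how well a model class fits. We show that convexity for privacy has a polynomial value for such tasks.

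\mypar{Problem definition} A model is a pair $x=(u,w)\in\calC=\calU\times\calW$. Here $\calU\subset\R^k$ and $\calW\subset\R^{p-k}$ are convex bodies that contain the origin and lie in the unit balls. We identify an example with its loss. For $\kappa\in[0,1]$, let $\calF_\kappa$ be the set of $1$-Lipschitz, $1$-smooth $f:\calC\to\R$ such that $f(0)=0$ and $f+\frac\kappa2\|\cdot\|^2$ is convex. So $\calF_0$ contains the convex losses, while $\calF_1$ imposes no convexity. All norms are Euclidean. For Lipschitz constant $L$, radius $R$ and smoothness $O(L/R)$, the risks below scale by $LR$.

An algorithm accesses $D=(f_1,\dots,f_n)$ through at most $Q$ adaptive queries. A query $(i,x)$ with $x\in\calC$ returns $f_i(x)$ and $\nabla f_i(x)$. The algorithm outputs only $\hat u\in\calU$, and we make two separate demands on it.
\begin{itemize}
\item \emph{Privacy on $\calF_\kappa$.} The output is private for every two datasets in $\calF_\kappa^n$ that differ in one example.
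\item \emph{Accuracy on $\calF_0$.} If the $f_i$ are i.i.d.\ from a distribution $\calD$ on $\calF_0$, the excess risk $\E\,G(\hat u)-\min G$ is small, where $F=\E_{f\sim\calD}f$ and $G(u)=\min_{w\in\calW}F(u,w)$.
\end{itemize}
The \emph{optimal risk} is the least worst-case excess risk of such an algorithm, on the worst $\calC$. For $k=p$ this is ordinary DP-SCO. The parameter $\kappa$ does not change the learning problem. It only changes what the privacy proof may assume.

\mypar{Our result} Throughout, $n\ge2$, and a tilde hides powers of $\log(npQ)$ and, where relevant, of $\log(1/\delta)$.

\begin{thm}\label{thm:main}
Let $1\le k\le p$ and $\kappa\in[0,1]$.
\begin{enumerate}[(i)]
\item For $\sqrt k/n\le\mu\le1$ and $Q\ge2n$, the optimal risk under $\mu$-GDP, and also under $\frac{\mu^2}2$-zCDP, is
\[
\tilde\Theta\left(\frac1{\sqrt n}+\frac{\sqrt k}{\mu n}+\min\left\{\kappa,\ \frac{\sqrt p}{\mu n},\ \frac{k^{1/4}}{\sqrt{\mu n}}\right\}\right).
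\]
It is attained in a single epoch, with at most two gradients per example.
\item There is $Q_0=n^5\,\mathrm{polylog}(n/\delta)$ such that for $\sqrt k/n\le\epsilon\le1$, $0<\delta\le n^{-2}$ and $Q\ge Q_0$, the optimal risk under $(\epsilon,\delta)$-DP is
\[
\tilde\Theta\left(\frac1{\sqrt n}+\frac{\sqrt k}{\epsilon n}+\min\left\{\kappa,\ \frac{\sqrt p}{\epsilon n},\ \frac1{\sqrt{\epsilon n}}\right\}\right).
\]
The lower bound holds for every $Q$.
\end{enumerate}
\end{thm}

The first two terms are the rate of $k$-dimensional DP-SCO. So with convexity for privacy, the unpublished coordinates cost nothing, and the minimum is the price of giving it up. Three consequences follow.
\begin{enumerate}[(a)]
\item \emph{The price is polynomial.} Take $\mu=1$, $k=n$ and $p=n^{3/2}$. The risk is $\tilde\Theta(n^{-1/2})$ for $\kappa=0$ and $\tilde\Theta(n^{-1/4})$ for $\kappa=1$. In the second case, risk $n^{-1/4-c}$ requires $Q\ge\exp(n^{\Omega(c)})$. The same gap occurs under $(\epsilon,\delta)$-DP with $k=1$, $\epsilon=n^{-1/2}$ and $p=\sqrt n$.
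\item \emph{Approximate convexity helps only through regularization.} Adding $\frac\kappa2\|x\|^2$ restores convexity at a cost of $O(\kappa)$ in risk. No algorithm can make substantially better use of the promise $\calF_\kappa$.
\item \emph{The notion of privacy matters.} With $k=n$, $p=n^{3/2}$ and $\kappa=1$, polynomially many queries give risk $\tilde\Theta(n^{-1/2})$ under $(1,n^{-2})$-DP but $\tilde\Theta(n^{-1/4})$ under $1$-GDP. In ordinary DP-SCO the two notions differ only by logarithms.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{|l||l|l|l|l|}
\hline
\textbf{Algorithm}&\textbf{Added risk}&\textbf{Privacy}&\textbf{Single epoch}&\textbf{Convexity for privacy}\\
\hline\hline
\texttt{Regularized-SGD}&$\kappa$&$\mu$-GDP&Yes&Up to $\kappa$\\
\hline
Whole model \cite{ZTC22,CGT24}&$\sqrt p/(\mu n)$&$\mu$-GDP&Yes&No\\
\hline
\texttt{Block-SGD}&$k^{1/4}/\sqrt{\mu n}$&$\mu$-GDP&Yes&No\\
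\hline
\texttt{Audited-SGD}&$1/\sqrt{\epsilon n}$&$(\epsilon,\delta)$-DP&No&No\\
\hline
\end{tabular}
\caption{Risk on top of the $k$-dimensional DP-SCO rate, up to logarithmic factors. Our lower bound shows that the best applicable row is always optimal.}
\label{tab:comparison}
\end{table}

\mypar{Our algorithms} Table~\ref{tab:comparison} lists the four upper bounds. The second row is prior work. The first and third combine standard tools: stability of SGD~\cite{HRS16}, subsample-and-aggregate~\cite{NRS07}, and the localization of~\cite{FKT20}, applied here to $u$ alone. The last row tests the stability of SGD on random subsamples instead of assuming it.

\mypar{Our analysis} The main work is the lower bound. We construct convex problems whose answer $\theta$ can be seen only at points $w$ that depend on many examples. We then merge these problems, one for each $\theta$, into a single smooth loss that is barely non-convex. This loss in effect runs a tracing attack on the points where it is queried, so that a small group of examples decides which convex problem the algorithm sees. An accurate algorithm reveals the choice made by that group, and so it is not private.

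\mypar{Comparison to relevant prior work} For $k=p$, the results of~\cite{FKT20,ZTC22,CGT24} show that convexity for privacy is worth at most logarithmic factors. We know of no earlier separation for a convex learning task. Lowy and Liu~\cite{LL25} give rates for private bilevel optimization that do not depend on the dimension of the unpublished variable. Their privacy proofs use strong convexity in that variable. Theorem~\ref{thm:main} shows that in our setting the full benefit of hiding a variable requires some assumption of this kind. Menart and Nikolov~\cite{MN25} prove polynomial lower bounds on the gradient complexity of private optimization. For non-smooth losses they require each oracle response to be private. For smooth losses their bound matches near-linear-time algorithms. We constrain only the output, and obtain super-polynomial bounds for smooth losses.

\mypar{Other related work} Specially designed non-convex models can make the last iterate of DP-SGD leak as much as its whole trajectory~\cite{Ann24,FT24}. Our loss is a backdoor in the same spirit, but it must defeat every algorithm and appear convex to it. Another line of work studies the private evaluation of an untrusted function of the dataset~\cite{KL23,LRSS25,SS26,BLMS26,AAS26}. Our use of a hidden random group that every useful query must touch follows the lower bound of Steinke and Steinke~\cite{SS26}. In that model the function is handed a subset of the records and may be arbitrary. Here a loss sees only a model, and its curvature is restricted. \texttt{Audited-SGD} uses propose-test-release~\cite{DL09} in the deletion form of~\cite{KL23,GKK23}, with a fractional version of the hitting-set statistic of~\cite{SS26}. Tracing by inner products goes back to work such as~\cite{DSSUV15}, and randomly rotated chain functions are standard in oracle complexity~\cite{WS16}.

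\mypar{Future directions}
\begin{enumerate}[(a)]
\item \texttt{Audited-SGD} makes many passes. We do not know whether the rate in Theorem~\ref{thm:main}(ii) can be attained in one epoch.
\item Our bounds match only up to powers of $\log(npQ)$, so the exact exponent in the $\exp(n^{\Omega(1)})$ query bound is open.
\item Our hard loss is artificial. Does the gap appear in a natural family, such as models whose gradients have been clipped?
\end{enumerate}

\subsection{Our Contribution}
\begin{enumerate}
\item \textbf{A lower bound for algorithms that do not assume convexity for privacy} (Theorem~\ref{thm:lower}). It allows any number of epochs and any hidden state. It extends to estimating the number $\min F$ (Corollary~\ref{cor:value}).
\item \textbf{Matching algorithms} (Theorem~\ref{thm:upper}) for all $k$, $p$ and $\kappa$, under both notions of privacy.
\end{enumerate}

\section{Background}\label{sec:background}

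\subsection{Differential privacy}

Adding $\calN(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\mu\sigma$ satisfies $\mu$-Gaussian DP ($\mu$-GDP)~\cite{DRS22}. This implies $\frac{\mu^2}2$-zero-concentrated DP (zCDP). It also implies $(\epsilon,\delta)$-DP when $\epsilon\le1$, $\delta\le1/e$ and $\mu\le\epsilon/(2\sqrt{\ln(1/\delta)})$. Under $\frac{\mu^2}2$-zCDP, the outputs on two datasets that differ in $g$ examples have KL divergence at most $\mu^2g^2/2$~\cite{BS16}. Running a $(2,\delta)$-DP algorithm on $\bar m$ out of $m$ examples, drawn without replacement in random order, is $(7\bar m/m,\delta)$-DP~\cite{BBG18}.

\subsection{Known lower bounds}

Linear losses on the unit ball of $\R^k$ force excess risk $\Omega(1/\sqrt n)$ even without privacy~\cite{NY83}. Under $(\epsilon,\delta)$-DP with $\sqrt k/n\le\epsilon\le1$ and $\delta\le n^{-2}$, they force $\tilde\Omega(\sqrt k/(\epsilon n))$~\cite{BST14,BFTT19}. Both bounds apply to our problem, through losses that ignore $w$.

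\subsection{Smooth extension}

We need a form of Whitney's extension theorem whose constant does not depend on the dimension.

\begin{thm}[\cite{Wel73,LG09}]\label{thm:wells}
Let $\Omega\subseteq\R^p$, $\varphi:\Omega\to\R$, $g:\Omega\to\R^p$ and $M>0$. Suppose that for all $x,y\in\Omega$,
\[
\varphi(x)-\varphi(y)-\tfrac12\ip{g(x)+g(y)}{x-y}\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g(x)-g(y)\|^2 .
\]
Then some $M$-smooth $H:\R^p\to\R$ has $H=\varphi$ and $\nabla H=g$ on $\Omega$.
\end{thm}

Since $\frac32\le\frac74-\frac1{28}$, the hypothesis holds with $M=7\Gamma$ whenever all $x,y\in\Omega$ satisfy
\begin{equation}\label{eq:whitney}
\|g(x)-g(y)\|\le\Gamma\|x-y\|,\qquad|\varphi(x)-\varphi(y)-\ip{g(y)}{x-y}|\le\Gamma\|x-y\|^2 .
\end{equation}

\section{Our Algorithms}\label{sec:algorithms}

Three of the algorithms share the outer loop in Algorithm~\ref{alg:localize}. Each phase calls a private \emph{solver} that locates a good point up to half the current radius.

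\begin{algorithm}[ht]
\caption{Localization in the released coordinates}\label{alg:localize}
\begin{algorithmic}[1]
\State $T\gets\lceil\log_2n\rceil$, \ $m\gets\lfloor n/T\rfloor$, \ $c_0\gets0$.
\For{$j=0,\dots,T-1$}
\State $\calU_j\gets\{u\in\calU:\|u-c_j\|\le2^{-j}\}$.
\State Take the next $m$ examples, and view each $f$ as the loss $(z,w)\mapsto f(c_j+2^{-j}z,w)-f(c_j,0)$.
\State Run the solver on these losses over $2^j(\calU_j-c_j)\times\calW$, obtaining $z_j\in\R^k$.
\State $c_{j+1}\gets\Pi_\calU(c_j+2^{-j}z_j)$.
\EndFor
\State \textbf{Output} $c_T$.
\end{algorithmic}
\end{algorithm}

All solvers are built from one routine. Given losses $f_1,\dots,f_m$ and a set $B\subseteq[m]$, let $x_1=0$ and
\[
x_{i+1}=\begin{cases}\Pi_\calC\big(x_i-\eta(\nabla f_i(x_i)+\lambda x_i)\big)&i\in B,\\ x_i&i\notin B.\end{cases}
\]
We write $\sgd_{\eta,\lambda}(B)$ for the $u$-part of $\frac1m\sum_{i\le m}x_i$. Set $\sigma=1/(2\sqrt k+2\sqrt{2\ln n})$. Then $\calN(0,\sigma^2I_k)$ has norm at most $1/2$ with probability at least $1-1/n$.

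\mypar{\texttt{Regularized-SGD}} Return $\sgd_{\eta,\kappa}([m])+\calN(0,\sigma^2I)$, where $\eta=\min\{m^{-1/2},\mu\sigma/2\}$.

\mypar{\texttt{Block-SGD}} Form $b=\lceil2/(\mu\sigma)\rceil$ disjoint blocks of $m_0=\lfloor m/b\rfloor$ examples. Run $\sgd_{m_0^{-1/2},0}([m_0])$ on each block, and return the average of the results plus $\calN(0,\sigma^2I)$.

\mypar{\texttt{Audited-SGD}} This is Algorithm~\ref{alg:audit}. For a large absolute constant $C$, its parameters are
\begin{gather*}
\bar m=\lfloor\epsilon m/7\rfloor,\qquad\Lambda=\ln(3n/\delta),\qquad\eta=\min\left\{\bar m^{-1/2},\ \sigma/(24\sqrt\Lambda)\right\},\\
K=\left\lceil C(\bar m+\Lambda)(\bar m+1/\eta)/\eta\right\rceil,\qquad\bar s=\lceil(2\Lambda+1)(1+\ln K)\rceil,\qquad q=1/(4\bar s+2).
\end{gather*}
If $m_0=0$ or $\bar m=0$, the corresponding solver returns $0$. The risk bound we claim for it is then trivial.

\begin{algorithm}[ht]
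\caption{\texttt{Audited-SGD}}\label{alg:audit}
\begin{algorithmic}[1]
\State Keep $\bar m$ random examples, in random order. For $B\subseteq[\bar m]$ write $y(B)=\sgd_{\eta,0}(B)$.
\State Draw $B_1,\dots,B_K\subseteq[\bar m]$, including each index in each set independently with probability $q$.
\State Call $B$ \emph{unstable} if $\|y(B)-y(B\setminus\{i\})\|>\eta$ for some $i\in B$. Find the unstable $B_j$.
\State $\omega\gets\min\{\sum_i\omega_i:\ \omega_i\ge0,\ \sum_{i\in B_j}\omega_i\ge1\text{ for every unstable }B_j\}$.
\State \textbf{if} $\omega+\mathrm{Lap}(1)>\Lambda$ \textbf{then return} $0$.
\State Greedily choose a set $S$ that meets every unstable $B_j$.
\State \textbf{return} $\hat Y(S)+\calN(0,\sigma^2I)$, where $\hat Y(S)=\frac1{K(1-q)^{|S|}}\sum_{j:B_j\cap S=\emptyset}y(B_j)$.
\end{algorithmic}
\end{algorithm}

\section{Overview of the Analysis}\label{sec:overview}

This section is informal and ignores logarithms. The proofs in Sections~\ref{sec:upper} and~\ref{sec:lower} do not rely on it.

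\subsection{Upper bounds}

A solver can afford noise of constant norm, and hence sensitivity $\mu/\sqrt k$. With convexity for privacy, a step size of $\mu/\sqrt k$ gives this sensitivity and costs $\sqrt k/(\mu n)$ in risk. Without it, we can average $\sqrt k/\mu$ independent runs, which costs $(\sqrt k/(\mu n))^{1/2}$. Under $(\epsilon,\delta)$-DP we may instead stop when a stability test fails. The test needs runs that use only an $\epsilon$ fraction of the data, which costs $1/\sqrt{\epsilon n}$.

\subsection{Lower bound}

\mypar{Hiding the answer} Under $\mu$-GDP, a group of $t\approx\sqrt k/\mu$ examples cannot steer the output toward a random direction $\theta\in\R^k$. Take $N\le n/t$ orthonormal vectors $\xi_j$, each of which is the gradient of about $t$ examples. The population loss has slope $\alpha\approx t\sqrt N/n$ along $v=N^{-1/2}\sum_j\xi_j$. We add a convex term that reveals $\theta$ only after $w$ has moved far along $v$. Such a $w$ correlates with many of the $\xi_j$. It therefore correlates with a few \emph{marked} ones, which we choose at random and keep hidden.

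\mypar{Merging the problems} Now give each of $2^k$ values of $\theta$ its own marked vectors, and share all the others. A single loss can check whose marked vectors a query correlates with, and answer as that convex problem would. Chance correlations have size $\sqrt{k/p}$ and true ones have size $1/\sqrt N$, so the check works if $N\le p/k$. The datasets for different $\theta$ then differ in only $t$ examples, so the algorithm cannot find $\theta$. Taking $N=\min\{p/k,n/t\}$ gives the last two entries of the minimum in Theorem~\ref{thm:main}(i).

\mypar{Reducing the curvature} Switching between two convex problems across a distance $1/\sqrt N$ would take large curvature. We therefore use a chain of $\log N$ directions $v_0,v_1,\dots$, each revealed by progress along the previous one, and double the marked fraction at every level. Two problems then diverge only as fast as their queries move apart. The merged loss has curvature about $\alpha$, which gives the entry $\kappa$.

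\section{Utility and Privacy Analysis}\label{sec:upper}

\begin{thm}\label{thm:upper}
In the parameter ranges of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:localize} with \texttt{Regularized-SGD} is $\mu$-GDP on $\calF_\kappa$ and has risk $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt k}{\mu n}+\kappa\big)$.
\item With \texttt{Block-SGD} it is $\mu$-GDP on all losses and has risk $\tilde O\big(\frac{k^{1/4}}{\sqrt{\mu n}}\big)$.
\item With \texttt{Audited-SGD} it is $(\epsilon,\delta)$-DP on all losses and has risk $\tilde O\big(\frac1{\sqrt{\epsilon n}}+\frac{\sqrt k}{\epsilon n}\big)$.
\item \emph{(\cite{ZTC22,CGT24})} There is an algorithm that is $\mu$-GDP on all losses and has risk $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt p}{\mu n}\big)$.
\end{enumerate}
Parts (a), (b) and (d) use one epoch and at most two gradients per example. Part (c) uses $n^5\,\mathrm{polylog}(n/\delta)$ gradients.
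\end{thm}

This gives the upper bounds of Theorem~\ref{thm:main}. For part (ii) of that theorem, we also run (a) and (d) with $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$. Their proofs hold for every $\mu\le1$.

\subsection{Localization and SGD}

The function $G$ is convex and $1$-Lipschitz. Say that a solver has \emph{error $e$} if the following holds on every domain and every i.i.d.\ input from $\calF_0$. There is a random point $\bar u\in\calU$ with $\E\,G(\bar u)-\min G\le e$, and the output is within $1/2$ of $\bar u$ with probability at least $1-2/n$.

\begin{lem}\label{lem:localize}
Algorithm~\ref{alg:localize} inherits the privacy guarantee of its solver. If the solver has error $e$, the excess risk is at most $T(e+4/n)+1/n$.
\end{lem}
\begin{proof}
The change of variables is affine, with a linear part of norm at most $1$. It therefore preserves each class $\calF_\kappa$. An example enters one phase, and later phases depend on it only through the output of that phase. This proves privacy.

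Let $g_j=\min_{\calU_j}G$ for $0\le j\le T$, so that $g_0=\min G$. Let $\bar u_j$ be the point $\bar u$ of phase $j$, in the original coordinates. With probability at least $1-2/n$ we have $\|c_{j+1}-\bar u_j\|\le2^{-j-1}$, and then $g_{j+1}\le G(\bar u_j)$. As $G$ varies by at most $2$, we get $\E g_{j+1}\le\E g_j+e+4/n$. Finally, $G(c_T)\le g_T+2^{-T}$.
\end{proof}

\begin{lem}\label{lem:sgd}
Let $0<\eta\le1$ and $0\le\lambda\le1$.
\begin{enumerate}[(i)]
\item If the losses are i.i.d.\ from $\calF_0$ and $B$ contains each index independently with probability $q$, then
\[
\E\,G(\sgd_{\eta,\lambda}(B))-\min G\le\frac1{\eta qm}+3\eta+\lambda .
\]
\item On $\calF_\lambda^m$, replacing one loss moves $\sgd_{\eta,\lambda}(B)$ by at most $2\eta$. If $\lambda=0$, removing one index from $B$ moves it by at most $\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x^*$ minimize $F$, and let $F_\lambda=F+\frac\lambda2\|\cdot\|^2$. Points of $\calC$ have norm at most $\sqrt2$, so regularized gradients have squared norm at most $6$. Hence
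\[
\E\|x_{i+1}-x^*\|^2\le\E\|x_i-x^*\|^2-2\eta q\,\E[F_\lambda(x_i)-F_\lambda(x^*)]+6q\eta^2 .
\]
Summing over $i$, and using $F\le F_\lambda\le F+\lambda$ and convexity, gives (i).

For (ii), each regularized loss is convex and $2$-smooth, so each update is a non-expansive map~\cite{HRS16}. The two runs differ in a single update. That update separates them by at most $2\eta$ in the first case and $\eta$ in the second.
\end{proof}

\subsection{The single-epoch algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) and (b)]
Take $\bar u$ to be the output before noise is added. In (a), Lemma~\ref{lem:sgd} gives sensitivity $2\eta\le\mu\sigma$ on $\calF_\kappa$, and error $O(m^{-1/2}+1/(\mu\sigma m)+\kappa)$. In (b), each block returns a point of the unit ball whatever the losses are, so the sensitivity is at most $2/b\le\mu\sigma$. Lemma~\ref{lem:sgd}(i) and convexity of $G$ give error $4/\sqrt{m_0}=O(1/\sqrt{\mu\sigma m})$. Now apply Lemma~\ref{lem:localize}.
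\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(d)]
We recall the argument of~\cite{ZTC22} in our parameters. Let $A_i=i(i+1)/2$, $z_1=0$ and $x_i=A_i^{-1}\sum_{j\le i}jz_j$. Let $\Delta_i$ be $i\nabla f_i(x_i)-(i-1)\nabla f_i(x_{i-1})$, clipped to norm $7$. Let $g_i$ be the binary tree estimate of $\sum_{j\le i}\Delta_j$, and set $z_{i+1}=\Pi_\calC(z_i-n^{-3/2}g_i)$. Output the $u$-part of $x_n$. The tree mechanism is $\mu$-GDP on adaptively chosen inputs, with noise of second moment $O(p\log^2n/\mu^2)$~\cite{DNPR10,DMRST22}.

On $\calF_0$ nothing is clipped, since $\|x_i-x_{i-1}\|\le4\sqrt2/(i+1)$. So $\sum_{j\le i}\Delta_j-i\nabla F(x_i)$ is a martingale with bounded increments, and $\E\|g_i-i\nabla F(x_i)\|^2=O(V^2)$ for $V=\sqrt n+\sqrt p\log n/\mu$. We may assume $V\le n$. Then $\E\|g_i\|^2=O(n^2)$, and online gradient descent gives $\E\sum_i\ip{g_i}{z_i-x^*}=O(n^{3/2})$. By convexity,
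\[
A_i(F(x_i)-F(x^*))-A_{i-1}(F(x_{i-1})-F(x^*))\le i\ip{\nabla F(x_i)}{z_i-x^*}.
\]
Summing over $i$ gives $A_n\,\E[F(x_n)-F(x^*)]=O(n^{3/2}+nV)$.
\end{proof}

\subsection{Testing stability}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Since $k\le n^2$, we have $1/\eta=\tilde O(n)$, $K=\tilde O(n^3)$ and $1/q=\tilde O(1)$. A call uses at most $K\bar m(\bar m+1)$ gradients.

\mypar{Utility} On convex losses no set is unstable, by Lemma~\ref{lem:sgd}(ii). So $\omega=0$, $S=\emptyset$, and the test passes with probability at least $1-1/n$. The point $\bar u=\hat Y(\emptyset)$ is an average of SGD outputs. By Lemma~\ref{lem:sgd}(i), the error is at most $1/(\eta q\bar m)+3\eta=\tilde O(\bar m^{-1/2}+\sqrt k/\bar m)$. Lemma~\ref{lem:localize} gives the risk bound.

\mypar{Privacy} By subsampling, it suffices to show that lines 2--7 are $(2,\delta)$-DP. Let $B$ be distributed as $B_1$, and put $Y(S)=\E\,y(B\setminus S)=\E\,\hat Y(S)$. Call $(B_1,\dots,B_K)$ \emph{representative} for a dataset if every $S$ with $|S|\le\bar s$ satisfies:
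\begin{enumerate}[(R1)]
\item $\|\hat Y(S)-Y(S)\|\le\eta$;
\item if $S$ meets every unstable $B_j$, then $\Pr[B\text{ is unstable and }B\cap S=\emptyset]\le\eta/\bar m$.
\end{enumerate}
For a fixed $S$, the vector $\hat Y(S)$ averages $K$ independent vectors of norm at most $2$. So (R1) fails with probability at most $2e^{-K\eta^2/32}$~\cite{Pin94}. Condition (R2) fails with probability at most $e^{-K\eta/\bar m}$. A union bound over at most $2^{\bar m}$ sets shows that the sample is representative except with probability $e^{-\Lambda}$.

Fix datasets $D,D'$ that differ at index $i^*$, and a sample that is representative for both. Primes denote quantities computed from $D'$. A set that avoids $i^*$ is unstable for both datasets or for neither. Thus $|\omega-\omega'|\le1$, and the test is $(1,0)$-DP. If $\omega$ and $\omega'$ both exceed $2\Lambda$, each run returns $0$ except with probability $e^{-\Lambda}$.

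Otherwise $\omega,\omega'\le2\Lambda+1$. The greedy set has size at most $(1+\ln K)\omega$~\cite{Lov75}, so $|S|,|S'|\le\bar s$. Let $S^+=S\cup S'\cup\{i^*\}$, and note that $Y(S^+)=Y'(S^+)$. Consider any $P$ with $S\subseteq P\subseteq S^+$. The set $B\setminus P$ is distributed as $B$ conditioned on $B\cap P=\emptyset$, an event of probability at least $1/2$. By (R2), it is unstable with probability at most $2\eta/\bar m$. Hence, for $i\notin P$,
\[
\|Y(P)-Y(P\cup\{i\})\|\le q\eta+4\eta/\bar m .
\]
Going from $S$ to $S^+$ takes at most $\min\{\bar s+1,\bar m\}$ such steps, so $\|Y(S)-Y(S^+)\|\le5\eta$. The same holds for $D'$. With (R1) we obtain
\[
\|\hat Y(S)-\hat Y'(S')\|\le12\eta\le\sigma/(2\sqrt\Lambda).
\]
The Gaussian release is therefore $(1,e^{-\Lambda})$-DP for this pair. Composing it with the test, and adding the probability of an unrepresentative sample, gives $(2,3e^{-\Lambda})$-DP. Finally, $3e^{-\Lambda}\le\delta$.
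\end{proof}

\section{The Lower Bound}\label{sec:lower}

In this section $\calU$ and $\calW$ are the unit balls, and $d=p-k$. For $1\le k_0\le k$, let $\Theta=\{\pm k_0^{-1/2}\}^{k_0}\times\{0\}^{k-k_0}$, and let $\theta$ be uniform on $\Theta$. We use privacy only through the following property. An algorithm $\calA$ \emph{hides $k_0$ bits against groups of size $t$} if every family $\{D_\theta\}_{\theta\in\Theta}\subseteq\calF_\kappa^n$ that agrees outside a set $I$ of positions satisfies
\begin{equation}\label{eq:hide}
\E\ip{\theta}{\calA(D_\theta)}\le\frac{|I|}{4t}.
\end{equation}

\begin{thm}\label{thm:lower}
Suppose $\calA$ makes at most $Q$ queries and hides $k_0$ bits against groups of size $t\in(0,n]$. Then on some distribution over $\calF_0$ its excess risk is
\[
\tilde\Omega\left(\frac tn+\min\left\{\kappa,\ \frac tn\sqrt{\frac d{k_0}},\ \sqrt{\frac tn}\right\}\right).
\]
\end{thm}

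\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $P_\theta$ be the law of $\calA(D_\theta)$. Under $\frac{\mu^2}2$-zCDP on $\calF_\kappa$, we have $\mathrm{KL}(P_\theta\|P_{\theta_0})\le\mu^2|I|^2/2$ for any fixed $\theta_0$. Take $k_0=k$. For fixed $\|u\|\le1$ we have $\E e^{\lambda\ip\theta u}\le e^{\lambda^2/(2k)}$. The Donsker--Varadhan inequality then gives, for all $\lambda>0$,
\[
\lambda\,\E\ip{\theta}{\calA(D_\theta)}\le\frac{\mu^2|I|^2}2+\frac{\lambda^2}{2k}.
\]
Optimizing $\lambda$ yields~\eqref{eq:hide} with $t=\sqrt k/(4\mu)$.

Under $(\epsilon,\delta)$-DP, neighboring datasets give outputs within total variation $\epsilon+\delta\le2\epsilon$. Take $k_0=1$. The left side of~\eqref{eq:hide} is at most the total variation between the two laws $P_\theta$, which is at most $2\epsilon|I|$. So we may take $t=1/(8\epsilon)$.

In both cases, combine Theorem~\ref{thm:lower} with the known bounds of Section~\ref{sec:background} and with $\sqrt p\le\sqrt k+\sqrt d$.
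\end{proof}

\subsection{The convex problems}

We first handle the term $t/n$. Let an example be $-\ip\theta u$ with probability $t/n$, and $0$ otherwise. Couple the datasets so that their nonzero examples occupy the same positions $I$. Then $\E|I|=t$, so by~\eqref{eq:hide} the average excess risk is
\begin{equation}\label{eq:easy}
\frac tn\big(1-\E\ip\theta{\hat u}\big)\ge\frac{3t}{4n}.
\end{equation}

\mypar{Parameters} Set
\[
J_0=\lceil\log_2p\rceil,\quad\gamma=\frac1{4(J_0+1)^{3/2}},\quad s=\left\lceil\frac{8\ln(16Q(J_0+1))}{\gamma^2}\right\rceil,\quad N_1=\frac{\gamma^2d}{512k_0\ln(64pQ)}.
\]
Both $1/\gamma$ and $s$ are $\tilde O(1)$. If $N_1<s$, then $d/k_0=\tilde O(1)$, and Theorem~\ref{thm:lower} follows from~\eqref{eq:easy}. It also follows if $\kappa=0$. Otherwise, let $N=2^Js$, where $J\ge0$ is the largest integer with $N\le\min\{N_1,ns/t\}$. Then $N\le p$, $J\le J_0$ and $(J+1)N\le d/2$. Set
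\begin{equation}\label{eq:alpha}
\alpha=\min\left\{\frac{t\sqrt N}{2ns},\ \frac{\gamma^2\kappa}{10^5}\right\}=\tilde\Omega\left(\min\left\{\kappa,\ \frac tn\sqrt{\frac d{k_0}},\ \sqrt{\frac tn}\right\}\right),\qquad\zeta=\frac{2\alpha}{\sqrt N}\le\frac t{ns}\le\frac1N .
\end{equation}

\mypar{Frames} For each level $\ell\in\{0,\dots,J\}$, independently choose a uniform set $S_\ell\subseteq[N]$ of size $2^\ell s$. Call $(\ell,j)$ \emph{marked} if $j\in S_\ell$. Assign a uniformly random orthonormal family in $\R^d$ to the unmarked pairs. These vectors are shared by all $\theta$. Then, independently for each $\theta\in\Theta$, assign to the marked pairs a uniformly random orthonormal family orthogonal to the shared vectors. This gives an orthonormal frame $\Xi^\theta=(\xi^\theta_{\ell,j})$ for each $\theta$. Conditioned on the sets $S_\ell$, any one frame is uniformly distributed. Hence \emph{each single frame is independent of the marks}.

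\mypar{Losses} Let $v^\theta_\ell=N^{-1/2}\sum_{j=1}^N\xi^\theta_{\ell,j}$ and $h(z)=(z-2\gamma)_+^2/(2\gamma)$. Define
\[
A_\theta x=\big(\ip{v^\theta_0}w,\dots,\ip{v^\theta_J}w,\ \gamma\ip\theta u\big),\qquad\psi(a)=\alpha\sum_{\ell=0}^Jh(a_\ell-a_{\ell+1}),\qquad H_\theta(x)=\psi(A_\theta x).
\]
We have $\|A_\theta\|\le1$. The function $\psi$ is convex and $\beta$-smooth for $\beta=4\alpha/\gamma\le1/4$, and it vanishes at $0$ together with its gradient. The same is true of each of its partial sums.

Draw i.i.d.\ labels $j_1,\dots,j_n$. Each label takes every value in $[N]$ with probability $\zeta$, and is $0$ otherwise. With the convention $\xi^\theta_{0,0}=0$, let
\[
\bar D_\theta=\left(H_\theta(x)-\tfrac12\ip{\xi^\theta_{0,j_i}}w\right)_{i\le n}.
\]
Given $\theta$ and $\Xi^\theta$, this is an i.i.d.\ sample from $\calF_0$. Its population loss is $F_\theta(x)=H_\theta(x)-\alpha\ip{v^\theta_0}w$.

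\begin{lem}\label{lem:profile}
$G_\theta(u):=\min_wF_\theta(u,w)=-\alpha\gamma\big(\ip\theta u+\frac52(J+1)\big)$. In particular, the excess risk of $u$ is $\alpha\gamma(1-\ip\theta u)$.
\end{lem}
\begin{proof}
Write $a=A_\theta x$ and $z_\ell=a_\ell-a_{\ell+1}$. Then $F_\theta(x)=\alpha\sum_\ell(h(z_\ell)-z_\ell)-\alpha\gamma\ip\theta u$. The minimum of $h(z)-z$ is $-5\gamma/2$, attained at $z=3\gamma$. Setting every $z_\ell=3\gamma$ gives $|a_\ell|\le4\gamma(J+1)$. This choice is feasible, since $w=\sum_{\ell\le J}a_\ell v^\theta_\ell$ then has $\|w\|^2\le16\gamma^2(J+1)^3\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\tau_\ell=2^{(\ell-J)/2}$, which equals $\sqrt{|S_\ell|/N}$ for $\ell\le J$. Let
\[
r^\theta_\ell(x)=\Big(\sum_{j\in S_\ell}\ip{\xi^\theta_{\ell,j}}w^2\Big)^{1/2}.
\]
This is the norm of a projection, so it is $1$-Lipschitz. Call a level $\ell\le J$ \emph{active} for $(\theta,x)$ if $|\ip{v^\theta_\ell}w|>\gamma$. Let $\Omega_\theta$ be the set of $x\in\calC$ such that for every $\ell\le J$:
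\begin{enumerate}[(T1)]
\item if $\ell$ is active for $(\theta,x)$, then $r^\theta_\ell(x)\ge\gamma\tau_\ell/4$;
\item $r^{\theta'}_\ell(x)\le\gamma\tau_\ell/8$ for every $\theta'\ne\theta$.
\end{enumerate}
The theorem follows from two lemmas, which we prove afterwards.

\begin{lem}[Queries can be traced]\label{lem:trace}
For each $\theta$, with probability at least $7/8$, all queries made by $\calA$ on $\bar D_\theta$ lie in $\Omega_\theta$.
\end{lem}

\begin{lem}[Merging]\label{lem:merge}
For every choice of marks and frames, there is a $\frac\kappa4$-smooth $H:\R^p\to\R$ such that $H=H_\theta$ and $\nabla H=\nabla H_\theta$ on $\Omega_\theta$, for all $\theta\in\Theta$ simultaneously.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the marks and frames, take $H$ from Lemma~\ref{lem:merge}, and define
\[
D_\theta=\left(H(x)-\tfrac12\ip{\xi^\theta_{0,j_i}}w\right)_{i\le n}.
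\]
Since $0\in\Omega_\theta$, we have $H(0)=0$ and $\nabla H(0)=0$. So $\|\nabla H\|\le1/2$ on $\calC$, and $D_\theta\in\calF_\kappa^n$. These datasets agree outside $I=\{i:j_i\in S_0\}$, and $\E|I|=ns\zeta\le t$. By~\eqref{eq:hide}, $\E\ip\theta{\calA(D_\theta)}\le1/4$.

Run $\calA$ on $\bar D_\theta$ and on $D_\theta$ with the same coins. If the first run queries only points of $\Omega_\theta$, then by induction both runs receive the same answers and give the same output. Therefore
\[
\E\ip\theta{\calA(\bar D_\theta)}\le\tfrac14+2\Pr\big[\text{some query on }\bar D_\theta\text{ lies outside }\Omega_\theta\big].
\]
This inequality does not involve $H$. Averaging it over the marks and frames and applying Lemma~\ref{lem:trace} gives $\E\ip\theta{\calA(\bar D_\theta)}\le1/2$. By Lemma~\ref{lem:profile}, some choice of $(\theta,\Xi^\theta)$ yields excess risk at least $\alpha\gamma/2$. Together with~\eqref{eq:easy} and~\eqref{eq:alpha}, this proves the theorem.
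\end{proof}

\subsection{Tracing the queries}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Condition on $\Xi^\theta$, the labels and the coins of $\calA$. This fixes all the queries, and each $S_\ell$ is still uniform.

\mypar{Condition (T1)} Fix a query $(u,w)$ and an active level $\ell$, and put $c_j=|\ip{\xi^\theta_{\ell,j}}w|$. Then $\sum_jc_j^2\le1$ and $\sum_jc_j>\gamma\sqrt N$. Let $b=1/(2\gamma\sqrt N)$. Since $(c-b)_+\le c^2/(4b)$,
\[
\sum_j\min\{c_j,b\}\ge\gamma\sqrt N-\frac1{4b}=\frac{\gamma\sqrt N}2 .
\]
So $X=\sum_{j\in S_\ell}\min\{c_j/b,1\}$ has mean at least $\gamma^2|S_\ell|$. The Chernoff bound holds for sampling without replacement~\cite{Hoe63}. It gives $X\ge\gamma^2|S_\ell|/2$ except with probability $e^{-\gamma^2s/8}$. On this event, Cauchy--Schwarz gives
\[
r^\theta_\ell(x)\ge\frac{bX}{\sqrt{|S_\ell|}}\ge\frac{\gamma\tau_\ell}4 .
\]
There are at most $Q(J_0+1)$ pairs of a query and a level. So (T1) fails for some query with probability at most $1/16$.

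\mypar{Condition (T2)} Condition on the marks as well. For $\theta'\ne\theta$, each marked vector $\xi^{\theta'}_{\ell,j}$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For a fixed query, the spherical cap bound gives
\[
\Pr\left[|\ip{\xi^{\theta'}_{\ell,j}}w|>\frac\gamma{8\sqrt N}\right]\le2\exp\left(-\frac{d\gamma^2}{256N}\right)\le2(64pQ)^{-2k_0}.
\]
There are at most $Q$ queries, $2^{k_0}$ values of $\theta'$ and $2N\le2p$ marked pairs. So with probability at least $15/16$, none of these events occurs. In that case $r^{\theta'}_\ell(x)\le\sqrt{|S_\ell|}\cdot\gamma/(8\sqrt N)=\gamma\tau_\ell/8$ for every query $x$.
\end{proof}

\subsection{Merging the problems}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $x\in\Omega_\theta$, $y\in\Omega_{\theta'}$ and $\rho=\|x-y\|$. With $\Gamma=273\beta/\gamma$, we claim that
\begin{equation}\label{eq:compatible}
\|\nabla H_\theta(x)-\nabla H_{\theta'}(y)\|\le\Gamma\rho,\qquad|H_\theta(x)-H_{\theta'}(y)-\ip{\nabla H_{\theta'}(y)}{x-y}|\le\Gamma\rho^2 .
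\end{equation}
The case $x=y$ shows that the prescribed values and gradients are well defined on $\bigcup_\theta\Omega_\theta$. They satisfy~\eqref{eq:whitney}, so Theorem~\ref{thm:wells} gives an extension with smoothness $7\Gamma\le7700\alpha/\gamma^2\le\kappa/4$. It remains to prove the claim.

If $\theta=\theta'$, the claim follows from $\beta$-smoothness, so assume $\theta\ne\theta'$. The last coordinate of $a=A_\theta x$ is always at most $\gamma$ in absolute value. So if no level from $\ell$ on is active for $(\theta,x)$, then $a_\ell-a_{\ell+1}\le2\gamma$, and the $\ell$th term of $H_\theta$ vanishes at $x$ together with its gradient. In particular, the claim is trivial if no level is active for either $(\theta,x)$ or $(\theta',y)$. Otherwise, let $\ell^*$ be the largest level that is active for one of them, and put $\tau=\tau_{\ell^*}\le1$.

\mypar{The points are far apart} If $\ell^*$ is active for $(\theta,x)$, then (T1) gives $r^\theta_{\ell^*}(x)\ge\gamma\tau/4$ and (T2) gives $r^\theta_{\ell^*}(y)\le\gamma\tau/8$. The other case is symmetric. Hence
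\begin{equation}\label{eq:far}
\rho\ge\gamma\tau/8 .
\end{equation}

\mypar{The visible parts of the problems are close} Let $\psi^*$ be the sum of the terms $0,\dots,\ell^*$ of $\psi$. Let $A$ and $A'$ consist of rows $0,\dots,\ell^*+1$ of $A_\theta$ and $A_{\theta'}$, and set $\phi=\psi^*\circ A$ and $\phi'=\psi^*\circ A'$. By the observation above, $H_\theta$ and $\phi$ have the same value and gradient at $x$. The same holds for $H_{\theta'}$ and $\phi'$ at $y$.

Let $E=A-A'$. The shared vectors cancel, so for $\ell\le J$, row $\ell$ of $E$ is
\[
N^{-1/2}\sum_{j\in S_\ell}\big(\xi^\theta_{\ell,j}-\xi^{\theta'}_{\ell,j}\big),
\]
which has norm at most $2\tau_\ell$. Row $J+1$, if present, has norm at most $2\gamma\le2\tau_{J+1}$. Since $\sum_{\ell\le\ell^*+1}\tau_\ell^2\le4\tau^2$, we obtain from~\eqref{eq:far} that
\begin{equation}\label{eq:E}
\|E\|\le4\tau\le32\rho/\gamma .
\end{equation}
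At the point $x$ we gain a further factor of $\rho$. For $\ell\le\min\{\ell^*+1,J\}$, we use Cauchy--Schwarz, then (T2) for both $x$ and $y$, and then~\eqref{eq:far} with $\tau_\ell\le\sqrt2\tau$:
\[
|(Ex)_\ell|\le\tau_\ell\big(r^\theta_\ell(x)+r^{\theta'}_\ell(x)\big)\le\tau_\ell\big(\rho+r^\theta_\ell(y)+r^{\theta'}_\ell(x)\big)\le\tau_\ell\left(\rho+\frac{\gamma\tau_\ell}4\right)\le4\tau_\ell\rho .
\]
Row $J+1$ is present only if $\ell^*=J$. In that case $\rho\ge\gamma/8$, so $|(Ex)_{J+1}|\le2\gamma\le12\tau_{J+1}\rho$. Summing the squares gives
\begin{equation}\label{eq:Ex}
\|Ex\|\le24\tau\rho\le\min\{24\rho,\ 192\rho^2/\gamma\}.
\end{equation}

\mypar{Combining the bounds} Both $Ax$ and $A'x$ lie in the ball of radius $\sqrt2$, on which $\|\nabla\psi^*\|\le\sqrt2\beta$. By~\eqref{eq:E} and~\eqref{eq:Ex},
\begin{align*}
|\phi(x)-\phi'(x)|&\le\sqrt2\beta\|Ex\|\le272\beta\rho^2/\gamma,\\
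\|\nabla\phi(x)-\nabla\phi'(x)\|&\le\sqrt2\beta\|E\|+\beta\|Ex\|\le70\beta\rho/\gamma .
\end{align*}
Since $\phi'$ is $\beta$-smooth, we also have $\|\nabla\phi'(x)-\nabla\phi'(y)\|\le\beta\rho$ and $|\phi'(x)-\phi'(y)-\ip{\nabla\phi'(y)}{x-y}|\le\beta\rho^2/2$. The triangle inequality now gives~\eqref{eq:compatible}.
\end{proof}

\subsection{Releasing only the optimal risk}

The separation also holds for a task in which the model is not split into two parts.

\begin{cor}\label{cor:value}
Let $\calC$ be the unit ball of $\R^p$, let $1/n\le\epsilon\le1$ and $\delta\le n^{-2}$, and consider $(\epsilon,\delta)$-DP estimators of $\min_\calC F$ for distributions over $\calF_0$. With privacy on $\calF_0$, polynomially many queries give expected absolute error $O(1/\sqrt n+1/(\epsilon n))$. With privacy on $\calF_1$, every estimator that makes $Q$ queries has worst-case error
\[
\tilde\Omega\left(\min\left\{\frac{\sqrt p}{\epsilon n},\ \frac1{\sqrt{\epsilon n}}\right\}\right).
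\]
\end{cor}
\begin{proof}
The statistic $\min_x\big[\frac1n\sum_if_i(x)+\frac1{2\sqrt n}\|x\|^2\big]$ has sensitivity $2/n$, and hence standard deviation $O(1/\sqrt n)$. By uniform stability of the regularized minimizer~\cite{BE02}, its mean is within $O(1/\sqrt n)$ of $\min F$. On $\calF_0^n$, gradient descent computes it to within $1/n$ using polynomially many queries. Adding Laplace noise of scale $4/(\epsilon n)$ proves the upper bound.

For the lower bound, use the construction with $k=k_0=\kappa=1$, $d=p$, $t=1/(8\epsilon)$ and query budget $2Q$. Run the estimator on the losses $w\mapsto f_i(1,w)-f_i(1,0)$, obtaining $\hat V$. Output the projection $\hat u$ of $-\hat V/(\alpha\gamma)-\frac52(J+1)$ onto $[-1,1]$. This algorithm is private on $\calF_1$ and makes at most $2Q$ queries. On $\bar D_\theta$ we have $f_i(1,0)=0$, so the target of the estimator is $G_\theta(1)$. By Lemma~\ref{lem:profile}, the excess risk of $\hat u$ is $\alpha\gamma|\hat u-\theta|\le|\hat V-G_\theta(1)|$. The proof of Theorem~\ref{thm:lower} shows that this has expectation at least $\alpha\gamma/2$.

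The construction excludes the case $N_1<s$, in which $p=\tilde O(1)$. There we compare the zero loss with the loss that is $-w_1$ with probability $t/n$ and zero otherwise. The optimal risks differ by $t/n$, while the outputs are within total variation $1/4$. So the error is $\Omega(1/(\epsilon n))$.
\end{proof}

\end{document}
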